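# PRIME POWERS AND THE NUMBER OF PARAMETERS IN VERIFICATION FUNCTIONS FOR CONTROL PROBLEMS WITH BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

When boundary conditions tie the two ends of a trajectory together, a Krotov verification function may have to depend on parameters computed from the boundary values. We ask how many continuous, possibly nonlinear, parameters are needed to verify a local minimum with quadratic growth in the boundary values. We consider a nonsingular interior extremal that has a controllable linearization and satisfies the classical sufficient conditions. A lower bound is obtained from its Bott indices at roots of unity of prime-power order. At the threshold where verification without parameters is lost, this bound is exact to within six. At that threshold one parameter suffices, in any dimension, if no resonance has order a prime power or twice a prime power.

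**1. Introduction.** The method of increments rewrites the change of an objective functional with the help of conjugate functions. Vasilieva [19] applied it to a system whose state is determined by nonlinear two-point boundary conditions. Her conjugate vector $\psi$ and conjugate matrix $\Psi$ obey boundary conditions of their own, which are meant to absorb the endpoint terms of the increment. In a proof of optimality, such a pair plays the role of the gradient and the Hessian of a verification function in the sense of Krotov [10].

For coupled boundary conditions, a function of time and state alone cannot always absorb the endpoint terms. It then has to carry some information about the boundary values from one end of the interval to the other. This note asks how many real numbers must be carried.

The two extreme cases are familiar. Riccati tests of the kind given in [11] carry nothing; for periodic problems, see [20] and the recent paper [9]. The usual treatment of coupled endpoints doubles the state, and so carries $n$ numbers [1, 17]. The bipositional Hamilton–Jacobi functions of [8] likewise depend on a whole endpoint. To our knowledge, the literature contains no estimate of the number of nonlinear parameters required.

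The answer involves arithmetic. Following Bott [5], we twist the boundary condition of the second variation by a complex number $\omega$ of modulus one. In Section 3, the indices at roots of unity of prime-power order give a lower bound, which holds even for discontinuous verification functions. Section 4 treats the threshold case, where all twisted forms are nonnegative and some are degenerate. There we attain the bound to within six, and we find the exact number under additional conditions on the orders. In the closing example, sixty identical planar systems need 30 parameters if each turns through $2\pi/5$, two if the angle is $2\pi/6$, and one if it is $2\pi/12$. At least sixty linear parameters would be needed in each case.

The topological tools are borrowed. The lower bound uses the $K$-theoretic argument of [3]; see [7, 13] for related Borsuk–Ulam theorems. The upper bound uses the degree-zero maps of Conner and Floyd [6] and theorems of Stolz [18] and Meyer [12], extended to higher prime powers as in [7]. The special roles of prime powers and their doubles are also known for symmetric groups [4, 14]. Our contribution is the reduction of the control problem to equivariant maps, in both directions, and the resulting count.

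All results are local and require Assumption 2.1, which excludes singular controls. Away from the threshold, we do not determine how sharp the lower bound is.

**2. Problem statement and preliminaries.** Consider the problem

$$J=\varphi(x(t_0),x(t_1))+\int_T F(x,u,t)\,dt\longrightarrow\min,\qquad T=[t_0,t_1],\tag{2.1}$$

$$\dot x=f(x,u,t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in U,\tag{2.2}$$

$$\Phi(x(t_0),x(t_1))=0,\qquad \Phi:\mathbb R^{2n}\to\mathbb R^n.\tag{2.3}$$

Controls are measurable, and $U\subset\mathbb R^r$ is compact and possibly nonconvex. The functions $f,F$ and their derivatives in $(x,u)$ up to second order are continuous, and $\varphi,\Phi\in C^2$. A *trajectory* is a pair $\{u,x\}$ satisfying (2.2). A *process* also satisfies (2.3). We evaluate $J$ on processes, so unique solvability of (2.2)–(2.3) is not required.

Fix a process $\{u^*,x^*\}$ with cost $J^*$ and endpoints $b^*=(x^*(t_0),x^*(t_1))$. An asterisk denotes evaluation along it. Put

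$$H=\langle\psi,f\rangle-F,\qquad A=f_x^*,\qquad B=f_u^*,\qquad L=\ker\Phi'(b^*).$$

Elements of $L$ are written $\zeta=(\zeta_0,\zeta_1)$. Square brackets denote values of quadratic forms and of their Hermitian extensions. A *variation* is a pair $(z,v)$ with $v\in L^2$ and $\dot z=Az+Bv$. Variations form a Hilbert space with $\|(z,v)\|^2=\int_T(|z|^2+|v|^2)\,dt$.

ASSUMPTION 2.1. The following conditions hold throughout.

(1) The matrix $\Phi'(b^*)$ has rank $n$, and $(A,B)$ is controllable on $T$.

(2) The control $u^*$ is continuous and takes values in the interior of $U$. For some $\lambda\in\mathbb R^n$ and $\ell=\varphi+\langle\lambda,\Phi\rangle$, the function $\psi$ satisfies

$$\dot\psi=-H_x^*,\qquad \psi(t_0)=\ell_{x(t_0)}(b^*),\qquad \psi(t_1)=-\ell_{x(t_1)}(b^*).\tag{2.4}$$

For every $t$, the point $u^*(t)$ is the only maximizer of $H(\psi(t),x^*(t),\cdot,t)$ on $U$, and $H_{uu}^*<0$.

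(3) Let $\gamma=\ell''(b^*)$, and let $P(t)$ be minus the Hessian of $H$ in $(x,u)$ along the process. There is $c>0$ such that

$$\gamma[\zeta]+\int_T P[z,v]\,dt\ge c\|(z,v)\|^2$$

for every variation whose pair of endpoints $\zeta$ belongs to $L$.

DEFINITION 2.2. A *certificate with $m$ parameters* consists of two objects. The first is a continuous map $h$ from a neighborhood of $b^*$ in $\{\Phi=0\}$ to $\mathbb R^m$. The second is a real function $S(t,x,w)$, defined for $(t,x)$ in a tube around $x^*$ and $w\in\mathbb R^m$. They must satisfy the following conditions:

(i) for each $w$, the function $S(t,x(t),w)-\int_{t_0}^tF\,d\tau$ is nonincreasing along every trajectory in the tube;

(ii) for some $\kappa>0$ and all $b=(b_0,b_1)$ near $b^*$ with $\Phi(b)=0$,

$$\varphi(b)+S(t_1,b_1,h(b))-S(t_0,b_0,h(b))\ge J^*+\kappa|b-b^*|^2.\tag{2.5}$$

The least possible $m$ is denoted by $m^*$.

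REMARK 2.3. A certificate gives $J\ge J^*+\kappa|b-b^*|^2$ for every process whose state is uniformly close to $x^*$. The parameters can be viewed as additional constant states. Continuity of $h$ is essential, since a discontinuous map can encode all of $b$ in one number.

By controllability, every $y=(y_0,y_1)\in\mathbb R^{2n}$ is the pair of endpoints of a variation. By (3), the form $\int P$ is coercive on variations with zero endpoints. Hence it has a unique minimizer $e(y)$ with endpoints $y$. This minimizer is linear in $y$, and its control is continuous by the multiplier rule and the inequality $H^*_{uu}<0$. Denote the minimum by $W[y_0,y_1]$.

For $|\omega|=1$, define the *twisted form* on the complexification of $L$ by

$$Q_\omega[\zeta]=\gamma[\zeta]+W[\zeta_0,\omega\zeta_1].\tag{2.6}$$

In an orthonormal basis of $L$, we have $Q_\omega=D_0+\omega D_1+\bar\omega D_1'$ with real matrices $D_0,D_1$.

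Let $\nu(\omega)$ be the number of nonpositive eigenvalues of $Q_\omega$. Then $\nu(\bar\omega)=\nu(\omega)$, and $\nu(1)=0$ by (3). For a prime $p$, let $\nu_{p,j}$ be the mean of $\nu$ over the $p^j-p^{j-1}$ roots of unity of order exactly $p^j$. Our estimates are stated in terms of

$$\mu=\sup_{p\ \mathrm{prime},\ k\ge1}\frac{\nu_{p,1}+\dots+\nu_{p,k}}{k}.\tag{2.7}$$

**3. Lower bound for the number of parameters.** If several boundary pairs have the same parameter value, a single function $S(\cdot,\cdot,w)$ serves them all. It therefore also bounds the cost of trajectories that start in one pair and finish in another.

**3.1. Cyclic increment formula.** Parametrize $\{\Phi=0\}$ near $b^*$ by inverting the orthogonal projection onto $L$:

$$b(\zeta)=b^*+(\Delta_0(\zeta),\Delta_1(\zeta)),\qquad \Delta_i(\zeta)=\zeta_i+O(|\zeta|^2).$$

Since $\varphi=\ell$ on this manifold, (2.4) gives

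$$\varphi(b(\zeta))=\varphi(b^*)+\langle\psi(t_0),\Delta_0\rangle-\langle\psi(t_1),\Delta_1\rangle+\tfrac12\gamma[\zeta]+o(|\zeta|^2).\tag{3.1}$$

For small $\tilde y\in\mathbb R^{2n}$, start (2.2) at $x^*(t_0)+\tilde y_0$ and add the control of $e(\tilde y)$ to $u^*$. The resulting control has values in $U$. The pair of endpoints is a $C^1$ function of $\tilde y$ whose derivative at zero is the identity. Thus, for every small $y$, there is a trajectory with endpoints $b^*+y$ whose increment is $e(y)+o(|y|)$, uniformly on $T$. Along it,

$$F-F^*=\frac{d}{dt}\langle\psi,x-x^*\rangle-\big(H-H^*-\langle H_x^*,x-x^*\rangle\big).$$

Since $H_u^*=0$, integration yields

$$\int_T(F-F^*)\,dt=\langle\psi(t_1),y_1\rangle-\langle\psi(t_0),y_0\rangle+\tfrac12W[y_0,y_1]+o(|y|^2).\tag{3.2}$$

For a $q$-periodic sequence $\boldsymbol\zeta=(\zeta^j)_{j\in\mathbb Z}$ in $L$, put

$$\mathcal Q[\boldsymbol\zeta]=\sum_j\big(\gamma[\zeta^j]+W[\zeta_0^j,\zeta_1^{j+1}]\big).$$

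Here and below, $\sum_j$ is taken over one period. If $\zeta^j=\sum_{\omega^q=1}\omega^ja_\omega$, then

$$\mathcal Q[\boldsymbol\zeta]=q\sum_\omega Q_\omega[a_\omega],\qquad \sum_j|\zeta^j|^2=q\sum_\omega|a_\omega|^2.\tag{3.3}$$

LEMMA 3.1. *For every certificate there is $\rho>0$ with the following property. If $\boldsymbol\zeta$ is periodic, $|\zeta^j|\le\rho$ for all $j$, and $h(b(\zeta^j))$ does not depend on $j$, then $\mathcal Q[\boldsymbol\zeta]\ge\kappa\sum_j|\zeta^j|^2$.*

PROOF. Join the initial point of $b(\zeta^j)$ to the terminal point of $b(\zeta^{j+1})$ by the trajectory just constructed. Let $I_j$ be the integral of $F$ along it. Add the inequalities (i) for these trajectories and (ii) for the points $b(\zeta^j)$. The values of $S$ cancel, leaving

$$\sum_j\big(\varphi(b(\zeta^j))+I_j-J^*\big)\ge\kappa\sum_j|\zeta^j|^2.$$

Substitute (3.1) and (3.2). The terms containing $\psi$ cancel exactly, and the quadratic terms add up to $\frac12\mathcal Q$. For small $\rho$, the remainders total at most $\frac\kappa2\sum_j|\zeta^j|^2$, whatever the period. □

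**3.2. The prime-power bound.** Let $X$ and $X'$ be finite-dimensional real spaces, each with a linear operator of finite order. Write $X\preceq X'$ if there is a continuous, positively homogeneous map $X\to X'$ that commutes with the operators and vanishes only at zero. It is enough to give such a map on an invariant sphere. The relation is transitive and respects direct sums.

Let $Z_q^m$ be the space of $q$-periodic sequences in $\mathbb R^m$ with zero mean, equipped with the shift. Each $q$th root of unity other than $1$ is an eigenvalue of multiplicity $m$.

Let $E_q$ be the nonpositive spectral subspace of $\mathcal Q$ on $q$-periodic sequences. By (3.3), it is invariant under the shift, and each $q$th root of unity $\omega$ has multiplicity $\nu(\omega)$ in it.

Suppose a certificate with $m$ parameters is given. On the sphere of radius $\rho$ in $E_q$, Lemma 3.1 shows that the sequence $h(b(\zeta^j))$ is never constant. Subtracting its mean, we obtain

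$$E_q\preceq Z_q^m\qquad\text{for every }q.\tag{3.4}$$

We use the following fact [2, Section 2.7]. For a complex representation $X$ of a finite cyclic group, the map from the representation ring to the equivariant $K$-group of the unit sphere of $X$ has kernel generated by $\sum_i(-1)^i\Lambda^iX$.

An equivariant map from this sphere to $X'\setminus\{0\}$, with $X'$ another complex representation, makes the Koszul complex of $X'$ exact. Hence $\sum_i(-1)^i\Lambda^iX'$ lies in that kernel. Taking characters at a generator $R$, we find that $\det(I-R|_X)$ divides $\det(I-R|_{X'})$ in the ring of algebraic integers.

Apply this to the direct sum of two copies of (3.4), that is, to the complexifications. Since $\prod_{\omega^q=1,\,\omega\ne1}(1-\omega)=q$, we get that

$$\prod_{\omega^q=1,\ \omega\ne1}(1-\omega)^{\nu(\omega)}\quad\text{divides}\quad q^m.$$

Now take $q=p^k$ and a $p$-adic valuation for which $p$ has value $1$. If $\omega$ has order $p^j$, then $1-\omega$ has value $1/(p^j-p^{j-1})$. Therefore $\nu_{p,1}+\dots+\nu_{p,k}\le km$.

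Finally, $\nu$ is piecewise constant, so $\nu_{p,1}$ tends to its mean over the circle as $p\to\infty$. We have proved the first result.

THEOREM 3.2 (lower bound). *Under Assumption 2.1, every certificate has at least $\mu$ parameters. In particular, it has at least $\nu(-1)$ parameters and at least $\frac1{2\pi}\int_0^{2\pi}\nu(e^{i\theta})\,d\theta$ parameters.*

REMARK 3.3. Suppose that $h(b(\zeta))$ is linear in $\zeta$. Lemma 3.1 and (3.3) give $Q_\omega\ge\kappa I$ on its complexified kernel, first for roots of unity and then for all $\omega$. Thus a certificate with linear parameters has $m\ge\max\nu$. In particular, $m^*\ge1$ unless $\nu\equiv0$.

**4. Construction of certificates.** We first prove a converse of Lemma 3.1. At the threshold, it reduces the choice of parameters to a question about the orbits of one rotation.

**4.1. From cycles to a verification function.** The building blocks are quadratic functions. Let $\varepsilon>0$, and put $P_\eta=P-\eta I$ for small $\eta>0$.

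A variation with endpoints $y$ is the sum of $e(y)$ and a variation with zero endpoints. These two summands are orthogonal for $\int P$. Coercivity therefore gives $\int_TP_\eta\ge W[y]-C\eta|y|^2$, with $C$ independent of $\eta$. Define

$$G(t)[z,a]=\inf\Big\{K|\tilde z(t_0)-a|^2+\int_{t_0}^tP_\eta[\tilde z,v]\,d\tau\Big\},$$

where the infimum is over variations with $\tilde z(t)=z$. For small $\eta$ and large $K$,

$$G(t_0)[z,a]=K|z-a|^2,\qquad G(t_1)[z,a]\ge W[a,z]-\varepsilon(|a|^2+|z|^2).\tag{4.1}$$

Moreover, $|G(t)[z,a]|\le C'(|z|^2+|a|^2)$ on $T$. For the upper estimate take $v=0$. For the lower one, continue $\tilde z$ to $t_1$ with $v=0$ and use (4.1).

Consider the Riccati equation

$$G_t=\min_v\{P_\eta[z,v]-\langle G_z,Az+Bv\rangle\}\tag{4.2}$$

with the initial value in (4.1). By completion of squares, its solution equals the above infimum for as long as it exists. The two-sided estimate excludes blow-up. Hence $G$ is a $C^1$ family of quadratic forms satisfying (4.2) on all of $T$.

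Put $z=x-x^*(t)$ and

$$S^a(t,x)=\int_{t_0}^tF^*\,d\tau+\langle\psi(t),z\rangle+\tfrac12G(t)[z,a].$$

Along a trajectory,

$$\frac{dS^a}{dt}-F=H-H^*-\langle H_x^*,z\rangle+\tfrac12G_t+\tfrac12\langle G_z,f-f^*\rangle.\tag{4.3}$$

Let $v=u-u^*(t)$. By Taylor's formula, (4.2), and the estimate $G_z=O(|z|+|a|)$, the right side is at most $(-\eta/2+o(1))(|z|^2+|v|^2)$ as $(z,v,a)\to0$. So it is nonpositive when $|z|,|v|,|a|\le\delta_1$, for some $\delta_1>0$.

When $|v|\ge\delta_1$ and $z=a=0$, it is bounded above by a negative constant, by compactness and uniqueness of the maximizer of $H$. Consequently there is $\delta>0$ such that every $S^a$ with $|a|\le\delta$ satisfies (i) in the tube $|z|<\delta$.

LEMMA 4.1. *Let $g:L\to\mathbb R^m$ be Lipschitz. Suppose that, for some $\varepsilon>0$ and all periodic sequences,*

$$\mathcal Q[\boldsymbol\zeta]+\sum_j|g(\zeta^{j+1})-g(\zeta^j)|^2\ge2\varepsilon\sum_j|\zeta^j|^2.\tag{4.4}$$

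*Then there is a certificate with $h(b(\zeta))=g(\zeta)$ and with $S$ locally Lipschitz.*

PROOF. For $\xi,\zeta\in L$, put

$$c(\xi,\zeta)=\gamma[\xi]-\varepsilon|\xi|^2+G(t_1)[\zeta_1,\xi_0]+|g(\zeta)-g(\xi)|^2.$$

By (4.1) and (4.4), the sum of $c$ around any cycle is nonnegative. As in Rockafellar's construction [15], let $\sigma(\zeta)$ be the infimum of the sums of $c$ along finite chains from $0$ to $\zeta$. Then

$$-c(\zeta,0)\le\sigma(\zeta)\le c(0,\zeta),\qquad \sigma(\zeta)\le\sigma(\xi)+c(\xi,\zeta).\tag{4.5}$$

Define

$$S(t,x,w)=\inf_{\xi\in L,\ |\xi|\le\delta}\Big\{S^{\xi_0}(t,x)+\tfrac12\big(\sigma(\xi)+\gamma[\xi]-\varepsilon|\xi|^2+|w-g(\xi)|^2\big)\Big\}.$$

On bounded sets, the functions under the infimum are uniformly bounded and uniformly Lipschitz. Each of them satisfies (i). Hence $S$ is finite, locally Lipschitz, and satisfies (i).

Let $b=b(\zeta)$ and $w=g(\zeta)$, with $\zeta$ small. The choice $\xi=\zeta$ gives

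$$S(t_0,b_0,w)\le\langle\psi(t_0),\Delta_0\rangle+\tfrac12\big(\sigma(\zeta)+\gamma[\zeta]-\varepsilon|\zeta|^2\big)+O(|\zeta|^4).$$

At $t_1$, replacing $G(t_1)[\Delta_1,\xi_0]$ by $G(t_1)[\zeta_1,\xi_0]$ causes an error $O(\delta|\zeta|^2)$. We take $\delta$ so small that this error is at most $\frac\varepsilon2|\zeta|^2$. Then (4.5) gives

$$S(t_1,b_1,w)\ge\int_TF^*\,dt+\langle\psi(t_1),\Delta_1\rangle+\tfrac12\sigma(\zeta)-\tfrac\varepsilon4|\zeta|^2.$$

By (3.1), the left side of (2.5) is at least $J^*+\frac\varepsilon4|\zeta|^2+o(|\zeta|^2)$. This proves (ii). □

REMARK 4.2. Since $Q_1>0$, we have $Q_\omega+s^2|1-\omega|^2I>0$ on the whole circle for large $s$. Thus $g(\zeta)=s\zeta$ satisfies (4.4), and $m^*\le n$. Lemma 4.1 and Remark 3.3 also show that $m^*=0$ exactly when all $Q_\omega$ are positive definite. This is a form of the classical frequency criterion (compare [20]).

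**4.2. Resonant variations.** We call the process a *threshold process* if $Q_\omega\ge0$ for all $\omega$ and some $Q_\omega$ is singular. Such a process has no certificate without parameters, but it acquires one when any positive multiple of $|b-b^*|^2$ is added to $\varphi$. From now on the process is of this kind. A *resonance* is a number $\omega$ with $\nu(\omega)=\dim\ker Q_\omega>0$. Its *order* is its multiplicative order, which may be infinite.

By the matrix Fejér–Riesz theorem [16], there are complex square matrices $M_0,M_1$ with

$$Q_\omega[\zeta]=|(M_0+\omega M_1)\zeta|^2\qquad(|\omega|=1).$$

The matrix $M_0+M_1$ is invertible because $Q_1>0$. So $\ker Q_\omega$ is the eigenspace of $(M_0+M_1)^{-1}M_1$ for the eigenvalue $1/(1-\omega)$, and these kernels are linearly independent.

Their sum is the complexification of a subspace $V\subset L$. Let $R$ be the real operator on $V$ that acts as $\omega$ on $\ker Q_\omega$.

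LEMMA 4.3. *Let $g:L\to\mathbb R^m$ be continuous and positively homogeneous of degree one. Suppose that $g(R^jy)$ is a nonconstant function of $j$ for every nonzero $y\in V$. Then (4.4) holds for some $\varepsilon>0$.*

PROOF. Put $(\mathcal D\boldsymbol\zeta)^j=D_0\zeta^j+D_1\zeta^{j+1}+D_1'\zeta^{j-1}$ and

$$r_j=|(\mathcal D\boldsymbol\zeta)^j|^2+|g(\zeta^{j+1})-g(\zeta^j)|^2.$$

Since $Q_\omega\ge0$, we have $Q_\omega^2\le CQ_\omega$. Hence $\sum_j|(\mathcal D\boldsymbol\zeta)^j|^2\le C\mathcal Q[\boldsymbol\zeta]$.

If the assertion fails, then for each $k$ there is a nonzero periodic sequence with $k\sum_jr_j\le\sum_j|\zeta^j|^2$. Averaging over a period, we find an index $j$ such that

$$\sum_{i\in\mathbb Z}\frac{|\zeta^{j+i}|^2+kr_{j+i}}{1+i^2}\le C_0|\zeta^j|^2,\qquad C_0=2\sum_{i\in\mathbb Z}\frac1{1+i^2}.$$

The left side is positive, so $\zeta^j\ne0$. Shift and rescale so that $j=0$ and $|\zeta^0|=1$. A diagonal limit as $k\to\infty$ gives a sequence satisfying

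$$|\zeta^0|=1,\qquad |\zeta^i|^2\le C_0(1+i^2),\qquad \mathcal D\boldsymbol\zeta=0,\qquad g(\zeta^i)=\text{const}.$$

The Laurent polynomial $\det Q_\omega$ is nonzero. Applying the adjugate matrix shows that each coordinate of $\zeta^i$ obeys a scalar recurrence with constant coefficients. Hence $\zeta^i=\sum_\omega\omega^i\pi_\omega(i)$, a finite sum with vector polynomials $\pi_\omega$. The growth bound in both directions forces $|\omega|=1$.

Let $d$ be the largest degree that occurs, and let $a_\omega$ be the coefficient of $i^d$ in $\pi_\omega$. The leading terms of $\mathcal D\boldsymbol\zeta=0$ give $Q_\omega a_\omega=0$. Therefore $y=\sum a_\omega$ is a nonzero element of $V$.

Choose integers $i_l\to\infty$ such that $\omega^{i_l}\to1$ for all these $\omega$. Then $i_l^{-d}\zeta^{i_l+j}\to R^jy$ for each $j$. By homogeneity, $g(R^jy)$ does not depend on $j$, which is a contradiction. □

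**4.3. Choice of parameters.** Write $\mathbb C_\omega$ for the plane with multiplication by $\omega$. The space $V$ is a sum of such planes and of lines on which $R=-1$. The *power map*

$$z\longmapsto|z|\,(z/|z|)^l$$

is Lipschitz and carries the action of $\omega$ to that of $\omega^l$. In particular, $\mathbb C_\omega\preceq\mathbb C_{\omega'}$ whenever $\omega$ and $\omega'$ have the same finite order.

Let $V_{\rm per}$ be the sum of the summands of finite order, and let $q$ be the least common multiple of those orders. Let $V_{\rm pp}\subset V_{\rm per}$ be the sum of the summands of prime-power order. We construct $g$ in three steps.

*(a) Prime-power orders.* We claim that $V_{\rm pp}\preceq Z_q^m$ if $m\ge\mu+6$. If no resonance has order $p^j$ with $j\ge2$, we claim this already for $m\ge\mu$.

Different primes use different summands of $Z_q^m$, so fix $p$. Define the *load* of a space at level $j$ as the real dimension of its part of order $p^j$, divided by $p^j-p^{j-1}$. The load of $V$ is $\nu_{p,j}$, and that of $Z_q^m$ is $m$ whenever $p^j\mid q$. Power maps place any level of load at most $m$ in $Z_q^m$. This proves the second claim.

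For the first claim we use the following result of Stolz [18] for $p=2$ and Meyer [12] for odd $p$. For every $s\ge1$,

$$(\mathbb C_{\exp(2\pi i/p^2)})^{ps}\preceq(\mathbb C_{\exp(2\pi i/p)})^{s+2}.\tag{4.6}$$

Let $j\ge2$ and $l=p^{j-2}$. Given a space $X$ with operator $R_0$, equip $X^l$ with the operator

$$(x_1,\dots,x_l)\longmapsto(R_0x_l,x_1,\dots,x_{l-1}).$$

This construction preserves $\preceq$, since maps can be applied componentwise. It replaces each eigenvalue by all of its $l$th roots. Thus (4.6) maps $sp^{j-1}$ planes of order $p^j$ to $(s+2)p^{j-2}$ planes of order $p^{j-1}$.

Taking $s=\lceil N/p^{j-1}\rceil$, we can exchange any $N$ planes of order $p^j$ for at most $N/p+3p^{j-2}$ planes of order $p^{j-1}$. In other words, a load $o$ at level $j$ can be exchanged for a load of at most $o+6/(p-1)\le o+6$ at level $j-1$.

Proceed downward from the highest level. At each level $j\ge2$, keep a load of at most $m$ and exchange the excess $o_j$, if there is any. The excess consists of a whole number of planes, because $p^j-p^{j-1}$ is even.

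Suppose an excess $o_1>0$ remains at level $1$. Let $k$ be the largest index for which $o_1,\dots,o_k$ are all positive. Level $k$ received nothing from above, so

$$o_1\le\nu_{p,1}+\dots+\nu_{p,k}-km+6(k-1)<k(\mu+6-m)\le0.$$

This contradiction proves the claim.

*(b) Other finite orders.* Suppose that $V_{\rm pp}\preceq Z_q^m$. We claim that $V_{\rm per}\preceq Z_q^m$ if $m\ge2$. The same holds for $m=1$ if no resonance has order $2p^j$ with $p$ an odd prime and $j\ge1$.

Let $d$ be a finite resonance order that is not a prime power. It has coprime divisors $d_1,d_2\ge2$, and both can be chosen at least $3$ unless $d=2p^j$. Under either hypothesis, $Z_d^m$ therefore contains two planes of orders $d_1$ and $d_2$.

The sphere $S^3$ in the sum of these planes has an equivariant self-map of degree zero [6]. To construct it, choose positive exponents with

$$l_1\equiv1\pmod{d_1},\quad d_2\mid l_1,\qquad l_2\equiv1\pmod{d_2},\quad d_1\mid l_2.$$

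The corresponding power maps give an equivariant self-map of degree $l_1l_2$, which is a multiple of $d_1d_2$. The action preserves orientation and has free orbits of size $d_1d_2$. An equivariant modification on an orbit of small disjoint balls therefore changes the degree by any desired multiple of $d_1d_2$, so the degree can be made zero.

Extend this map homogeneously, and by the identity on the orthogonal complement of the two planes. We obtain an equivariant self-map $\Theta_d$ of the sphere of $Z_q^m$. Whenever $d\mid d'\mid q$, its restriction to the sphere of $Z_{d'}^m$ has degree zero and is therefore null-homotopic.

Triangulate the sphere of $V_{\rm per}$ as a join of regular $3q$-gons and zero-dimensional spheres, one for each summand. A power of $R$ that preserves a simplex fixes it pointwise. The sphere of $V_{\rm pp}$ is a subcomplex on which an equivariant map to the sphere of $Z_q^m$ is given. Attach the remaining orbits of simplices one at a time, in order of dimension.

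A new simplex involves a summand whose order $d$ is not a prime power. If its orbit has $d'$ members, then $d\mid d'$, and its boundary is mapped into the sphere of $Z_{d'}^m$. Compose the whole map built so far with $\Theta_d$. The boundary map becomes null-homotopic in that sphere, so it extends over the simplex and, equivariantly, over its orbit. For a vertex, any point of that sphere serves as the image. Finitely many such steps prove the claim.

*(c) Infinite orders.* Suppose that $m\ge1$ and $V_{\rm per}\preceq Z_q^m$. Let $g_0(y)$ be the zeroth term of the sequence assigned to $y\in V_{\rm per}$. Then $g_0$ is nonconstant on every nonzero orbit. This property survives a small uniform perturbation on the sphere, so we may take $g_0$ Lipschitz and positively homogeneous.

Let $y_1,\dots,y_s$ be complex coordinates on the planes $\mathbb C_{\omega_1},\dots,\mathbb C_{\omega_s}$ of infinite order. Choose positive integers $l_k$ successively so that all the numbers $\omega_k^{\pm l_k}$ are distinct. Put

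$$g(y)=g_0(y_{\rm per})+\Big(\sum_{k=1}^s|y_k|\cos(l_k\arg y_k),\,0,\dots,0\Big).\tag{4.7}$$

The sequence $g(R^jy)$ is a finite sum of exponentials in $j$. The first term of (4.7) contributes only roots of unity. The second contributes the distinct numbers $\omega_k^{\pm l_k}$, none of which is a root of unity. So the sequence is constant only if all $y_k$ vanish and $y_{\rm per}=0$.

Extend $g$ to $L$ by composing with a linear projection onto $V$. Lemmas 4.3 and 4.1 then give a certificate with $m$ parameters.

Together with Theorem 3.2 and Remark 3.3, steps (a)–(c) prove the main result.

THEOREM 4.4 (number of parameters). *Let $\{u^*,x^*\}$ be a threshold process satisfying Assumption 2.1, and let $\mu$ be given by (2.7). Then*

$$\max\{1,\lceil\mu\rceil\}\le m^*\le\lceil\mu\rceil+6.$$

*Suppose in addition that no resonance has order $p^j$ with $p$ prime and $j\ge2$. Then:*

(1) *if $\mu>1$, then $m^*=\lceil\mu\rceil$;*

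(2) *if $\mu\le1$, then $m^*\le2$, and $m^*=1$ provided that no resonance has order $2p^j$ with $p$ an odd prime and $j\ge1$.*

*All the upper bounds are realized with $h$ Lipschitz and $S$ locally Lipschitz.*

REMARK 4.5. The count persists slightly beyond the threshold. Let $\kappa$ belong to a certificate with $m^*$ parameters. Replace $\varphi$ by $\varphi-\chi$, where $\chi\in C^2$ and $0\le\chi(b)\le\frac\kappa2|b-b^*|^2$. The old certificate remains valid, and every certificate for the new problem is one for the old problem. Hence $m^*$ does not change.

EXAMPLE 4.6. Let $x(t)\in\mathbb C^N=\mathbb R^{2N}$, and let $U$ be any compact neighborhood of zero. Consider

$$\dot x=i\alpha x+u,\qquad x(0)=x(1),\qquad J=\int_0^1|u|^2dt-\theta|x(0)|^2,$$

where $e^{i\alpha}\ne1$ and $\theta\ge0$ is small. The boundary value problem has exactly one solution for every control.

The zero process satisfies Assumption 2.1 with $\psi=0$ and $\lambda=0$, and $W[y_0,y_1]=2|y_1-e^{i\alpha}y_0|^2$. The eigenvalues of $Q_\omega$ are the two numbers $|\omega-e^{\pm i\alpha}|^2-\theta$, each repeated $N$ times.

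For $\theta=0$ this is a threshold process with $V\cong\mathbb C^N$ and $R=e^{i\alpha}$. By Remark 4.5, the count is the same for $0\le\theta<\theta_0(N,\alpha)$. For positive $\theta$ in this range, allowing $\kappa=0$ in (2.5) would not reduce it, since such a pair $(h,S)$ is a certificate for $\theta=0$.

Let $d$ be the order of $e^{i\alpha}$. Theorem 4.4 gives the following.

- If $d=p$ is prime, then $m^*=\lceil2N/(p-1)\rceil$.
- If $d=p^k$, then $m^*$ exceeds $\lceil2N/(k(p^k-p^{k-1}))\rceil$ by at most six.
- If $d=2p^k$ with $p$ an odd prime, then $m^*\le2$.
- In all other cases $m^*=1$.

For irrational $\alpha/\pi$, formula (4.7) gives the single parameter explicitly:

$$w=\sum_{k=1}^N|x_k(0)|\cos\big(k\arg x_k(0)\big).$$

The exception in part (2) of the theorem does occur. Let $d=6$ and $N\ge5$, and suppose that $m^*=1$. By (3.4), there is a nonvanishing equivariant map

$$(f_1,f_2):S^{2N-1}\to\mathbb R\oplus\big(\mathbb C_{\exp(2\pi i/3)}\oplus\mathbb C_{\exp(\pi i/3)}\big),$$

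with $f_1(Ry)=-f_1(y)$. The component $f_2$ is a section of a complex rank-two bundle over the lens space $S^{2N-1}/\langle R^2\rangle$. Its Euler class modulo $3$ is $e=\pm c^2$, where $c$ generates the second cohomology group. Since $N\ge5$, we have $e^2=c^4\ne0$.

The sign of $f_1$ splits the zeros of the section into two disjoint compact sets. Localizing the Euler class at them gives $e=e_++e_-$ with $e_+e_-=0$. The map $R$ exchanges the two sets, preserves the oriented bundle and the section, and is homotopic to the identity on the lens space. Hence $e_+=e_-$, and $e^2=4e_+e_-=0$. This contradiction shows that $m^*=2$.

For $N=60$, the results are as follows.

| Order of $e^{i\alpha}$ | 2 | 3 | 4 | 5 | 6 | 7 | 12 | $\infty$ |
|---|---|---|---|---|---|---|---|---|
| $m^*$ | 120 | 60 | 30 to 36 | 30 | 2 | 20 | 1 | 1 |

By Remark 3.3, every column would require at least 60 linear parameters.

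**References**

[1] A. Agrachev, S. Baranzini, and I. Beschastnyi, *Index theorems for graph-parametrized optimal control problems*, arXiv:2201.09719.

[2] M. F. Atiyah, *K-Theory*, W. A. Benjamin, New York, 1967.

[3] M. F. Atiyah and D. O. Tall, *Group representations, λ-rings and the J-homomorphism*, Topology **8** (1969), 253–297.

[4] S. Avvakumov and S. Kudrya, *Vanishing of all equivariant obstructions and the mapping degree*, Discrete Comput. Geom. **66** (2021), 1202–1216.

[5] R. Bott, *On the iteration of closed geodesics and the Sturm intersection theory*, Comm. Pure Appl. Math. **9** (1956), 171–206.

[6] P. E. Conner and E. E. Floyd, *On the construction of periodic maps without fixed points*, Proc. Amer. Math. Soc. **10** (1959), 354–360.

[7] M. C. Crabb, *A Borsuk–Ulam theorem for cyclic p-groups*, preprint, 2022.

[8] V. A. Dykhta and S. P. Sorokin, *Hamilton–Jacobi inequalities and the optimality conditions in the problems of control with common end constraints*, Autom. Remote Control **72** (2011), 1808–1821.

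[9] M. Fenucci, *A complete theory of local minimizers for periodic variational problems*, arXiv:2610.39811.

[10] V. F. Krotov, *Global Methods in Optimal Control Theory*, Marcel Dekker, New York, 1996.

[11] H. Maurer and S. Pickenhain, *Second-order sufficient conditions for control problems with mixed control-state constraints*, J. Optim. Theory Appl. **86** (1995), 649–667.

[12] D. M. Meyer, *Z/p-equivariant maps between lens spaces and spheres*, Math. Ann. **312** (1998), 197–214.

[13] H. J. Munkholm, *On the Borsuk–Ulam theorem for $Z_{p^a}$ actions on $S^{2n-1}$ and maps $S^{2n-1}\to R^m$*, Osaka J. Math. **7** (1970), 451–456.

[14] M. Özaydin, *Equivariant maps for the symmetric group*, preprint, University of Wisconsin–Madison, 1987.

[15] R. T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math. **17** (1966), 497–510.

[16] M. Rosenblum, *Vectorial Toeplitz operators and the Fejér–Riesz theorem*, J. Math. Anal. Appl. **23** (1968), 139–147.

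[17] R. Šimon Hilscher and V. M. Zeidan, *Transformation preserving controllability for nonlinear optimal control problems with joint boundary conditions*, ESAIM Control Optim. Calc. Var. **27** (2021), article 75.

[18] S. Stolz, *The level of real projective spaces*, Comment. Math. Helv. **64** (1989), 661–674.

[19] O. Vasilieva, *Maximum principle and its extension for bounded control problems with boundary conditions*, Int. J. Math. Math. Sci. **2004** (2004), no. 35, 1855–1879.

[20] V. A. Yakubovich, *A linear-quadratic optimization problem and the frequency theorem for periodic systems. I*, Siberian Math. J. **27** (1986), 614–630.
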